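# On Univalence and Complementarity When the Principal Minors Do Not Change Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathbf P_0$-conditions used in complementarity theory require all principal minors of a (generalized) Jacobian to be nonnegative. We ask whether it is enough that each principal minor keep one weak sign, which may depend on the minor. In the plane, Gale and Nikaido showed that this condition, together with a nonvanishing Jacobian determinant, makes a $C^1$ function univalent on an open rectangle.

We show that their statement is false in every dimension $n\ge3$, even for $C^\infty$ functions, and that it becomes true in all dimensions under a column rank condition. This condition is automatic for nonsingular $2\times2$ matrices, and our three-dimensional counterexample violates it for just one submatrix. More generally, let $f$ be locally Lipschitzian on an open rectangle, and suppose its generalized Jacobians have a common weak sign pattern and satisfy the rank condition. Then every fiber of $f$ that has a compact component is connected, even when singular Jacobians occur. For $C^1$ functions, we give applications to the nonlinear complementarity problem and to the merit function based on the min function.

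**Keywords:** univalence, principal minors, $\mathbf P_0$-function, generalized Jacobian, $H$-differential, nonlinear complementarity problem, merit function

## 1. Introduction

In [12], Tawhid and Gowda studied the nonlinear complementarity problem NCP($f$), which asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0 .$$
They showed that stationary points of various merit functions solve this problem when an $H$-differential of $f$ satisfies suitable $\mathbf P$- or $\mathbf P_0$-conditions. Such conditions go back to Gale and Nikaido [4], who proved that a differentiable function on a rectangle is univalent (one-to-one) if all principal minors of its Jacobian are positive. On an open rectangle, the proper principal minors need only be nonnegative. Nonsmooth versions are due to Gowda and Ravindran [5]. Related connectedness results for fibers and solution sets were obtained by Facchinei [3] and by Gowda and Sznajder [6].

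In the plane, the particular signs do not matter. By Theorem 7 of [4], a $C^1$ function on an open rectangle in $R^2$ is univalent if its Jacobian determinant does not vanish and neither diagonal entry changes sign. The question of sign-free theorems in higher dimensions goes back to that paper; see [11] for the form in which no principal minor is allowed to vanish. Special patterns of nonzero minors were treated by Inada [8] and by Olech, Parthasarathy and Ravindran [10].

Here we allow arbitrary signs and also vanishing minors. In the $\mathbf P_0$ case, vanishing minors are removed by passing to $f(x)+tx$ with $t>0$. That device is not available for other patterns, since it can reverse the sign of a minor. It turns out that the answer is different as well. Say that a matrix $M$ satisfies the *rank condition* if, for each index set $S$ and each $i\notin S$, the submatrix with rows $S\cup\{i\}$ and columns $S$ has linearly independent columns. We prove the following.

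* Let $f$ be locally Lipschitzian on an open rectangle. Suppose that the matrices in its generalized Jacobians satisfy the rank condition and that no principal minor takes both signs on them. Then every fiber of $f$ with a compact component is connected. If the matrices are also nonsingular, then $f$ is univalent (Theorem 1 and Corollary 1).
* Without the rank condition, univalence fails for every $n\ge3$. In dimension three it fails for a $C^\infty$ function with positive Jacobian determinant, for which only two principal minors ever vanish and only one submatrix violates the rank condition (Theorem 3).

For $C^1$ functions, the first result contains the planar theorem of Gale and Nikaido and the case of nonvanishing principal minors. It is proved under a more general hypothesis, which also covers generalized Jacobians consisting of $\mathbf P_0$-matrices. Section 6 gives consequences for NCP($f$).

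Two ideas in the proof are borrowed. The parity of the number of complementary cones covering a point is classical; see Murty [9] and Chapter 6 of [2], where degenerate cones are also studied. Moving in directions along which coordinates and function values vary monotonically is the idea behind the proof in [4]. We extend the parity to singular matrices by using the prescribed signs. We then assemble the parities of all signed principal submatrices into a cycle that parametrizes a family of monotone flows.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. A *rectangle* is a product of $n$ intervals, and $\Omega$ always denotes a nonempty open rectangle in $R^n$, possibly unbounded. For $M\in R^{n\times n}$, we write $M_{IS}$ for the submatrix with rows $I$ and columns $S$. We put $m_S(M)=\det M_{SS}$ and $m_\emptyset(M)=1$. Chains and homology groups have coefficients in $\mathbb Z_2$; see [7].

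For a locally Lipschitzian $f:\Omega\to R^n$, $\partial f(x)$ denotes the Clarke generalized Jacobian. It is nonempty, compact and convex, and it is upper semicontinuous in $x$. If it consists of nonsingular matrices, then $f$ is one-to-one near $x$. These facts are in Sections 2.6 and 7.1 of [1].

**Definition 1.** A *sign pattern* is a function $\sigma$ from the subsets of $N$ to $\{-1,1\}$ with $\sigma(\emptyset)=1$. We let $\mathcal N(\sigma)$ be the set of matrices $M$ such that
$$\sigma(S)\,m_S(M)\ge0\qquad\text{for all }S\subseteq N, \tag{1}$$
$$\operatorname{rank}M_{S\cup\{i\},\,S}=|S|\qquad\text{for all }S\subseteq N\text{ and }i\notin S. \tag{2}$$

We call $m_S$ and $m_{S\cup\{i\}}$ *adjacent* minors. If either is nonzero, then (2) holds for the pair $(S,i)$. Both (1) and (2) are inherited by principal submatrices.

**Definition 2.** A locally Lipschitzian function $f:\Omega\to R^n$ is *sign-coherent* if there are a sign pattern $\sigma$ and a connected set $\mathcal C\subseteq\mathcal N(\sigma)$ such that $\partial f(x)\subseteq\overline{\mathcal C}$ for all $x\in\Omega$.

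**Example 1.** If $\partial f(x)\subseteq\mathcal N(\sigma)$ for all $x$, then $f$ is sign-coherent. Indeed, $\mathcal C=\bigcup_x\partial f(x)$ is connected, being the image of a connected set under an upper semicontinuous map with nonempty connected values.

**Example 2.** Let $f$ be $C^1$, and suppose no principal minor of $\nabla f$ takes both signs. If $\nabla f(x)$ satisfies (2) on a dense connected subset $\Omega_0$ of $\Omega$, then $f$ is sign-coherent, with $\mathcal C=\nabla f(\Omega_0)$.

**Example 3.** The $\mathbf P$-matrices form a connected subset of $\mathcal N(1)$ whose closure is the set of $\mathbf P_0$-matrices. Hence $f$ is sign-coherent if every $\partial f(x)$ consists of $\mathbf P_0$-matrices.

**Example 4.** We use two notions from [12]. A set $T(x)$ of matrices is an *$H$-differential* of $f$ at $x$ if every sequence $x^k\to x$ has a subsequence along which $f(x^k)-f(x)-A(x^k-x)=o(\|x^k-x\|)$ for some fixed $A\in T(x)$. A *row representative* of $T(x)$ is a matrix whose $i$th row, for each $i$, is the $i$th row of some member of $T(x)$.

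Let $f$ be locally Lipschitzian, with compact $H$-differentials $T(x)$ that are upper semicontinuous in $x$. Suppose that every row representative of every $T(x)$ satisfies (1), for one fixed $\sigma$, and has no two adjacent minors equal to zero. We claim that $\partial f(x)\subseteq\mathcal N(\sigma)$ for all $x$.

Let $\widehat T(x)$ consist of the matrices whose $i$th row lies in the convex hull of the $i$th rows of $T(x)$, for each $i$. If $f$ is differentiable at $y$, then $\nabla f(y)d\in T(y)d$ for every $d$. Separation, applied to each row, gives $\nabla f(y)\in\widehat T(y)$. Taking limits and convex hulls yields $\partial f(x)\subseteq\widehat T(x)$.

Minors are affine in each row. So the vector of principal minors of a member of $\widehat T(x)$ is a convex combination of the corresponding vectors for row representatives. Such combinations preserve (1) and the inequalities $\sigma(S)m_S+\sigma(S\cup\{i\})m_{S\cup\{i\}}>0$. This proves the claim.

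## 3. A parity index for matrices with vanishing minors

Fix $\sigma$ and $M\in\mathcal N(\sigma)$. For $S\subseteq N$, let $C_S$ be the complementary matrix whose $j$th column is $-M_{\cdot j}$ if $j\in S$, and the unit vector $e_j$ otherwise. Then $\det C_S=(-1)^{|S|}m_S(M)$. Condition (2) says exactly that any $n-1$ columns of any $C_S$ are linearly independent. For $q\in R^n$, define
$$y^S(q)=(-1)^{|S|}\sigma(S)\,\operatorname{adj}(C_S)\,q .$$
By (1),
$$C_S\,y^S(q)=|m_S(M)|\,q. \tag{3}$$

The $i$th entry of $\operatorname{adj}(C_S)q$ is the determinant of $C_S$ with column $i$ replaced by $q$. Hence each $y_i^S$ is a nonzero linear form. We call $q$ *generic* if none of these forms vanishes at $q$. If $S\subseteq I$ and $i\in I$, expansion along the unit columns outside $I$ shows that $y_i^S(q)$ equals the corresponding quantity for $M_{II}$ and $q_I$.

**Definition 3.** A *signature* is a triple $\kappa=(I,\varepsilon,\eta)$ with $I\subseteq N$ and $\varepsilon,\eta\in\{-1,1\}^I$. For generic $q$, a set $S\subseteq I$ is *counted* by $\kappa$ if
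$$\eta_i\,y_i^S(q)>0\quad(i\in S),\qquad \varepsilon_i\,y_i^S(q)>0\quad(i\in I\setminus S). \tag{4}$$
The *index* $\delta_M(\kappa)\in\mathbb Z_2$ is the parity of the number of counted sets. The signature with $I=\emptyset$ has index $1$.

**Lemma 1.** *The index does not depend on the generic vector $q$, and it is locally constant as a function of $M\in\mathcal N(\sigma)$.*

**Proof:** For the first assertion we may replace $M$ by $M_{II}$, and so assume that $I=N$. Let $O_S$ be the open orthant described by (4). Let $F(S,i)$ be the set of vectors $C_Sy$ for which $y_i=0$ and the other entries of $y$ have the strict signs prescribed by $O_S$. Then
$$F(S,i)=F(S\triangle\{i\},i). \tag{5}$$

Consider the hyperplanes on which the forms $y_i^S$ vanish. Any two generic vectors can be joined by a path that crosses these hyperplanes transversally at finitely many points. We may arrange that each crossing point $q^0$ lies on only one of the distinct hyperplanes, and in no subspace spanned by at most $n-2$ of the vectors $e_j$, $M_{\cdot j}$. We claim that

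> $S$ changes between counted and not counted at $q^0$ if and only if $q^0\in F(S,i)$ for an odd number of indices $i$.

*Case 1: $m_S(M)\ne0$.* Here $y^S(q)$ is a positive multiple of $C_S^{-1}q$. Its entries are independent forms, so at most one of them vanishes at $q^0$. The status of $S$ changes precisely when one entry vanishes and the others have the prescribed signs. This is the claim.

*Case 2: $m_S(M)=0$.* By (2), the kernel of $C_S$ is spanned by a vector $u$ with no zero entry. Moreover $y^S(q)=\ell(q)u$, where $\ell$ is a nonzero linear form whose kernel is the range of $C_S$. If $q^0$ is outside this range, then the status of $S$ does not change and $q^0$ lies in no $F(S,i)$.

Suppose that $q^0$ is in the range. The status of $S$ then changes precisely when $u\in O_S\cup(-O_S)$. The solutions of $C_Sy=q^0$ form a line parallel to $u$. By the choice of $q^0$, no point of this line has two zero entries. Thus the indices $i$ with $q^0\in F(S,i)$ correspond one-to-one to the endpoints of the intersection of the line with $\overline{O_S}$. If $u\in O_S\cup(-O_S)$, the intersection is a half-line and has one endpoint. Otherwise it is empty, or is a bounded segment with two distinct endpoints. The claim follows.

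Now sum over $S$. By (5), an even number of sets change status at $q^0$. This proves the first assertion.

For the second, fix a vector $q$ that is generic for $M$. With $\sigma$ fixed, the numbers $y_i^S(q)$ are continuous in $M$. They therefore keep their signs for all nearby matrices in $\mathcal N(\sigma)$. □

**Lemma 2.** *Let $M\in\mathcal N(\sigma)$ and write $\delta=\delta_M$.*

(a) *Let $\kappa=(I,\varepsilon,\eta)$, $i\notin I$, and $t\in\{-1,1\}$. Let $\kappa^\pm$ be the extensions of $\kappa$ to $I\cup\{i\}$ with $\varepsilon_i=\pm1$ and $\eta_i=t$. Then $\delta(\kappa^+)+\delta(\kappa^-)=\delta(\kappa)$.*

(b) *For each $\varepsilon\in\{-1,1\}^N$, we have $\sum_\eta\delta(N,\varepsilon,\eta)=1$.*

(c) *If $I\neq\emptyset$ and $\delta(I,\varepsilon,\eta)=1$, then the simplex*
$$\Delta_\kappa=\{v\in R^n:\ v_j=0\ (j\notin I),\ \ \eta_jv_j\ge0\ (j\in I),\ \ \|v\|_1=1\}$$
*contains a vector $v$ with $\varepsilon_j(Mv)_j\ge0$ for all $j\in I$.*

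**Proof:** In (a) and (b) we use one generic $q$ for all signatures.

(a) A set containing $i$ is counted by both of $\kappa^\pm$ or by neither. A set $S\subseteq I$ is counted by exactly one of them if it is counted by $\kappa$, and by neither otherwise.

(b) The set $S=N$ is counted for exactly one $\eta$. Any other set $S$ is counted for $0$ or $2^{n-|S|}$ choices of $\eta$.

(c) Choose a generic $q$ with $\varepsilon_jq_j<0$ for all $j\in I$, and let $S$ be a counted set. Since $y^\emptyset(q)=q$, the set $S$ is nonempty. Put $v_j=y_j^S(q)$ for $j\in S$ and $v_j=0$ otherwise. By (3),
$$(Mv)_j=-|m_S(M)|\,q_j\quad(j\in S),\qquad (Mv)_j=y^S_j(q)-|m_S(M)|\,q_j\quad(j\notin S).$$
Hence (4) gives $\varepsilon_j(Mv)_j\ge0$ on $I$, and $v/\|v\|_1\in\Delta_\kappa$. □

## 4. A cycle of monotone flows

In this section, $n\geq2$ and $f$ is sign-coherent, with $\mathcal C$ as in Definition 2. By Lemma 1, all matrices in $\mathcal C$ have the same index $\delta$. Call $\kappa=(I,\varepsilon,\eta)$ *odd* if $I\ne\emptyset$ and $\delta(\kappa)=1$. Since $\Delta_\kappa$ is compact, the conclusion of Lemma 2(c) holds for every odd $\kappa$ and every $M\in\overline{\mathcal C}$.

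Consider the planar graph
$$G=(\{0\}\times[-1,1])\cup([-1,1]\times\{-1,1\}).$$
It has two *inner* vertices $(0,\pm1)$, four *outer* vertices $(\pm1,\pm1)$, and five edges. We write points of the cubical complex $G^n$ as $p=(w,\xi)$, where $(w_i,\xi_i)\in G$ for each $i$. The $n$-cells of $G^n$ are the sets
$$B_\kappa=\{(w,\xi)\in G^n:\ w_i=0\ (i\notin I),\ \ \varepsilon_iw_i\ge0\text{ and }\xi_i=\eta_i\ (i\in I)\},$$
one for each signature. Define
$$Z_\kappa=\{(w,\xi)\in B_\kappa:\|w\|_\infty=1\},\qquad Z=\bigcup_{\kappa\text{ odd}}Z_\kappa,\qquad \pi(w,\xi)=w .$$
The set $Z$ is a subcomplex of $G^n$.

**Lemma 3.** *There is a cellular $(n-1)$-cycle $\zeta$ in $Z$ such that $\pi_*[\zeta]\ne0$ in $H_{n-1}(R^n\setminus\{0\})$.*

**Proof:** Let $c=\sum_\kappa\delta(\kappa)B_\kappa$, the sum being over all signatures, and let $\zeta=\partial c$.

Consider an $(n-1)$-cell whose $i$th factor is the inner vertex $(0,t)$. It is a face of exactly three $n$-cells, namely $B_\kappa$, $B_{\kappa^+}$ and $B_{\kappa^-}$ in the notation of Lemma 2(a). By that lemma, its coefficient in $\zeta$ is zero. So every cell occurring in $\zeta$ has an outer vertex as a factor, and hence lies in $Z$.

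Subdivide $[-1,1]^n$ into its $2^n$ orthant cubes. If $I=N$, then $\pi$ maps $B_\kappa$ homeomorphically onto the cube determined by $\varepsilon$. Otherwise it maps $B_\kappa$ onto a cell of lower dimension. By Lemma 2(b), the image of $c$ is the sum of all $2^n$ cubes. Therefore the image of $\zeta$ is the fundamental cycle of the boundary of $[-1,1]^n$. □

**Lemma 4.** *Let $Q\subset\Omega$ be a compact rectangle and let $\gamma>0$. There are $T>0$ and a continuous map $\varphi:Z\times[0,T]\times Q\to R^n$ with the following properties, for all $p=(w,\xi)\in Z$ and $x\in Q$.*

(a) *$\varphi(p,0,x)=x$ and $\varphi(p,T,x)\notin Q$.*

(b) *If $\varphi(p,t,x)\in Q$ and $|w_i|=1$, then $w_i\,[\,f_i(\varphi(p,t,x))-f_i(x)\,]\ge-\gamma$.*

**Proof:** Choose $T$ larger than the $\ell_1$-diameter of $Q$, and put $\tau=\gamma/(2T+2)$. We measure matrices by their largest absolute entry.

We first smooth $f$. By upper semicontinuity and compactness, there is $\nu>0$ with the following property. For each $x\in Q$, the ball of radius $\nu$ about $x$ lies in $\Omega$, and the generalized Jacobians at all its points lie within distance $\tau$ of a single set $\partial f(x')$. Let $g$ be a mollification of $f$ of radius less than $\nu$, chosen so that $\|g-f\|_\infty\le\tau$ on $Q$. The matrix $\nabla g(x)$ is an average of Jacobians of $f$ over that ball, and $\partial f(x')$ is convex. Hence $\nabla g(x)$ is within distance $\tau$ of $\overline{\mathcal C}$ for every $x\in Q$.

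Let $\kappa=(I,\varepsilon,\eta)$ be odd. For each $x\in Q$, Lemma 2(c) gives $v\in\Delta_\kappa$ with $\varepsilon_i(\nabla g(x)v)_i\ge-\tau$ for $i\in I$. Since $\nabla g$ is continuous and $\Delta_\kappa$ is convex, a partition of unity gives a smooth map $v_\kappa:R^n\to\Delta_\kappa$ such that
$$\varepsilon_i(\nabla g(x)v_\kappa(x))_i\ge-2\tau\qquad(x\in Q,\ i\in I). \tag{6}$$

For $p\in Z$, let $\lambda_\kappa(p)$ be proportional to $\max\{0,\,1-\operatorname{dist}_\infty(p,Z_\kappa)\}$, normalized to have sum one over the odd signatures. These weights are continuous. If $\lambda_\kappa(w,\xi)>0$, then

* $\eta_j\xi_j>0$ for every $j\in I$;
* every $i$ with $|w_i|=1$ belongs to $I$ and satisfies $\varepsilon_i=w_i$.

Set $v(x,p)=\sum_\kappa\lambda_\kappa(p)v_\kappa(x)$. By the first property, the $j$th entry of each term is zero or has the sign of $\xi_j$. In particular, no cancellation occurs, and $\|v(x,p)\|_1=1$. By the second property and (6),
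$$w_i(\nabla g(x)v(x,p))_i\ge-2\tau\qquad(x\in Q,\ |w_i|=1). \tag{7}$$

Let $\varphi(p,\cdot,x)$ be the solution of $\dot x=v(x,p)$ starting at $x$. It exists for all times and depends continuously on $(p,x)$. Each of its coordinates is monotone, so $\|\varphi(p,t,x)-x\|_1=t$. This gives (a).

Since $Q$ is a rectangle, monotonicity also shows that if $\varphi(p,t,x)\in Q$, then the orbit stays in $Q$ up to time $t$. Integrating (7) and using $\|g-f\|_\infty\le\tau$, we obtain (b) with the bound $-2\tau T-2\tau=-\gamma$. □

## 5. Connectedness of fibers and univalence

**Theorem 1.** *Let $f:\Omega\to R^n$ be sign-coherent on an open rectangle, and let $X=f^{-1}(y)$ be a fiber.*

(i) *If $X$ has a nonempty compact connected component, then $X$ is connected. In particular, a fiber with an isolated point consists of that point alone.*

(ii) *At an isolated point of $X$, the local Brouwer degree of $f-y$ is odd.*

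**Proof:** If $n=1$, then $f$ is monotone and both assertions are clear. Let $n\ge2$ and, without loss of generality, $y=0$.

Let $K$ be a nonempty compact subset of $X$ that is open in $X$, and fix $a\in K$. Choose a bounded open set $U\supseteq K$ with $\overline U\subset\Omega$ and $\overline U\cap X=K$. Put
$$\gamma=\tfrac12\min_{x\in\partial U}\|f(x)\|_\infty>0,\qquad K'=\{x\in\overline U:\|f(x)\|_\infty\le\gamma\}.$$
Then $K'$ is a compact subset of $U$ containing $K$.

*Step 1.* Suppose that $\Gamma:Z\times[0,1]\to R^n$ is continuous, that $\Gamma(p,0)=a$ and $\Gamma(p,1)\notin\overline U$ for all $p$, and that
$$\Gamma(p,t)\in U\ \text{ and }\ |w_i|=1\quad\Longrightarrow\quad w_if_i(\Gamma(p,t))\ge-\gamma. \tag{8}$$
We construct an $(n-1)$-cycle $\beta$ in $U\setminus K'$ with three properties:

1. $f_*[\beta]\neq0$ in $H_{n-1}(R^n\setminus\{0\})$.
2. $\beta$ is a boundary in $U$.
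3. $\beta$ is homologous in $R^n\setminus K'$ to the image under $\Gamma$ of $\zeta\times\{1\}$.

Triangulate $Z\times[0,1]$, compatibly with its cells, so finely that every simplex meeting $\Gamma^{-1}(K')$ is mapped into $U$. Write the chain $\zeta\times[0,1]$ as $c_1+c_2$, where $c_1$ consists of those of its simplices that meet $\Gamma^{-1}(K')$. With $\zeta_t=\zeta\times\{t\}$, define
$$\zeta'=\partial c_1+\zeta_0=\partial c_2+\zeta_1 .$$
The first expression shows that the support of $\zeta'$ is mapped into $U$. The second shows that it is mapped into $R^n\setminus K'$. Let $\beta$ be the image of $\zeta'$ under $\Gamma$.

Property 3 follows from the second expression. Property 2 follows from the first, because $\Gamma$ is constant on $\zeta_0$ and $n-1\ge1$.

For Property 1, let $(p,t)$ be in the support of $\zeta'$ and put $x=\Gamma(p,t)$. Then $\|f(x)\|_\infty>\gamma$. If $f(x)=-\lambda w$ with $\lambda\geq0$, then $\lambda>\gamma$, and any index with $|w_i|=1$ violates (8). So the segment from $f(x)$ to $w$ avoids the origin. Thus $f\circ\Gamma$ and $(p,t)\mapsto\pi(p)$ are homotopic as maps from the support of $\zeta'$ to $R^n\setminus\{0\}$. Since $\zeta'$ is homologous to $\zeta_0$ in $Z\times[0,1]$, Lemma 3 gives $f_*[\beta]=\pi_*[\zeta]\neq0$.

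*Step 2: $X=K$.* Suppose that $b\in X\setminus K$, so that $b\notin\overline U$. Choose a compact rectangle $Q\subset\Omega$ containing $\overline U$ and $b$, and take $\varphi$ from Lemma 4. Let $\Gamma(p,\cdot)$ run through the following three paths in succession:
$$\varphi(p,t,a)\ \ (0\le t\le T),\qquad \varphi(p,T,(1-s)a+sb)\ \ (0\le s\le1),\qquad \varphi(p,T-t,b)\ \ (0\le t\le T).$$
The middle path avoids $Q$. On the other two, (8) follows from Lemma 4(b) and $f(a)=f(b)=0$. So Step 1 applies.

Since $\Gamma(p,1)=b$ for all $p$, the cycle $\beta$ is a boundary both in $U$ and in $R^n\setminus K'$. These two open sets cover $R^n$, and the Mayer–Vietoris sequence
$$0=H_n(R^n)\longrightarrow H_{n-1}(U\setminus K')\longrightarrow H_{n-1}(U)\oplus H_{n-1}(R^n\setminus K')$$
is exact. Hence $\beta$ is a boundary in $U\setminus K'$. This contradicts Property 1, and so $X=K$.

*Step 3: proof of* (i). In a locally compact Hausdorff space, a compact component is contained in a compact open subset. Step 2 therefore shows that $X$ is compact. It also shows that $X$ has no nonempty proper subset that is compact and open in $X$. Thus $X$ is connected.

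*Step 4: proof of* (ii). Take $K=\{a\}$, let $U$ be a small ball about $a$, and let $Q\subset\Omega$ be a compact rectangle containing $\overline U$. Apply Step 1 to $\Gamma(p,t)=\varphi(p,tT,a)$. Property 1 shows that
$$f_*:H_{n-1}(U\setminus\{a\})\to H_{n-1}(R^n\setminus\{0\})$$
is nonzero. This map is multiplication by the local degree modulo two. □

**Corollary 1.** *Let $f$ be sign-coherent on an open rectangle $\Omega$. If $\partial f(a)$ consists of nonsingular matrices, then $f(x)\ne f(a)$ for all $x\in\Omega\setminus\{a\}$. If this holds at every $a\in\Omega$, then $f$ is univalent.*

**Proof:** By Clarke's inverse function theorem, $a$ is isolated in its fiber. Apply Theorem 1(i). □

**Corollary 2.** *Let $f$ be $C^1$ on an open rectangle $\Omega\subseteq R^n$. Suppose that $\det\nabla f$ does not vanish and that no principal minor of $\nabla f$ takes both signs. Then $f$ is univalent under each of the following conditions.*

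(a) *The rank condition* (2) *holds on a dense connected subset of $\Omega$.*

(b) *No two adjacent principal minors vanish at the same point.*

(c) *$n=3$ and no diagonal entry of $\nabla f$ vanishes.*

**Proof:** Part (a) follows from Example 2 and Corollary 1. Condition (b) implies (a), and (c) implies (b). □

**Remarks.** For $n=2$, condition (b) is automatic, and we recover the planar theorem of [4]. For general $n$, it holds in particular when no principal minor vanishes; the signs are then constant by continuity.

## 6. Complementarity problems and the merit function

Consider the NCP function $\Phi(x)=\min\{x,f(x)\}$ and its merit function $\Psi=\frac12\|\Phi\|^2$. In Section 7 of [12], this merit function is treated under $\mathbf P$-conditions. The next result allows other signs and vanishing minors, but it concerns strict local minimizers at which the minimum has no ties. Recall that a solution $x$ of NCP($f$) is *strictly complementary* if $x+f(x)>0$.

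**Theorem 2.** *Let $f:R^n\to R^n$ be $C^1$ and sign-coherent.*

(a) *An isolated, strictly complementary solution of* NCP($f$) *is the only solution with its support. In particular, there are at most $2^n$ such solutions.*

(b) *If $\bar x$ is a strict local minimizer of $\Psi$ and $\bar x_i\ne f_i(\bar x)$ for all $i$, then $\bar x$ solves* NCP($f$).

**Proof:** For nonempty $S\subseteq N$, write $x=(u,y)$ with $u=x_S$ and $y=x_{N\setminus S}$, and put $h_y(u)=f_S(u,y)$. Each $h_y$ is sign-coherent, with the connected set $\{M_{SS}:M\in\mathcal C\}$.

(a) Let $\bar x=(\bar u,0)$ be such a solution, with support $S$. The case $S=\emptyset$ is trivial. Otherwise, by strict complementarity, every zero $u$ of $h_0$ near $\bar u$ gives a solution $(u,0)$. So $\bar u$ is an isolated zero of $h_0$, and by Theorem 1(i) it is the only zero. Any solution with support $S$ gives a zero of $h_0$, and therefore equals $\bar x$.

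(b) Let $S=\{i:f_i(\bar x)<\bar x_i\}$. Near $\bar x=(\bar u,\bar y)$ we have
$$2\Psi(u,y)=\|h_y(u)\|^2+\|y\|^2 .$$
If $S=\emptyset$, this forces $\bar x=0$ and $\Psi(\bar x)=0$. Otherwise, strict minimality shows that $\bar u$ is isolated in its fiber of $h_{\bar y}$. By Theorem 1(ii), the local degree there is nonzero. Hence, for any small ball about $\bar u$ and all sufficiently small $t>0$, the equation
$$h_{(1-t)\bar y}(u)=(1-t)h_{\bar y}(\bar u)$$
has a solution $u$ in that ball. At the point $(u,(1-t)\bar y)$, the merit function equals $(1-t)^2\Psi(\bar x)$. Such points come arbitrarily close to $\bar x$, so $\Psi(\bar x)=0$. □

**Remark.** Ties cannot be allowed in (b). For $n=1$ and $f(x)=-x-2$, the point $\bar x=-1$ is a strict local minimizer of $\Psi$ but is not a solution.

## 7. Failure of univalence without the rank condition

**Theorem 3.** *There is a $C^\infty$ function $F:R^3\to R^3$ that is not univalent and whose Jacobian satisfies, at every point,*
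$$m_{\{1\}}\ge0,\quad m_{\{2\}}>0,\quad m_{\{3\}}>0,\quad m_{\{1,2\}}\le0,\quad m_{\{1,3\}}>0,\quad m_{\{2,3\}}<0,\quad m_{\{1,2,3\}}>0 .$$
*In particular,* (2) *holds everywhere for every pair other than $S=\{1\}$, $i=2$. For each $n\ge3$, there is a non-univalent $C^\infty$ function on $R^n$ with positive Jacobian determinant, none of whose principal minors takes both signs.*

**Proof:** It suffices to construct $F$ on an open rectangle in $R^3$. Composing with increasing diffeomorphisms of the separate coordinates multiplies the columns of the Jacobian by positive numbers, and this transfers the example to $R^3$. Appending the components $x_4,\dots,x_n$ then gives the last assertion.

Choose a nonincreasing $C^\infty$ function $s$ with $s=1$ on $(-\infty,0]$, $s=0$ on $[1,\infty)$, and $\int_0^1s=\frac12$. Put $r(t)=\int_t^\infty s$. Then $r\ge0$ and $r'=-s$. Also $r(t)=0$ for $t\ge1$, and $r(t)=\frac12-t$ for $t\le0$. For $x,y>-1$, define
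$$\begin{aligned}
\alpha(x,y)&=-r(x+y)-\tfrac1{64}\,r(5-y),\\
\beta(x,y)&=y-\tfrac12x-2\,s(y-2)\,r(x-2)-\tfrac34\,r(6-y),\\
\theta(y)&=1+63\,s(4-y).
\end{aligned}$$
The partial derivatives are
$$\begin{aligned}
\alpha_x&=s(x+y), &\alpha_y&=s(x+y)-\tfrac1{64}\,s(5-y),\\
\beta_x&=-\tfrac12+2\,s(y-2)\,s(x-2),\quad &\beta_y&=1-2\,s'(y-2)\,r(x-2)-\tfrac34\,s(6-y).
\end{aligned}$$
Thus $\beta_y\ge\frac14$, and $\beta_y$ is bounded on the quadrant $x,y>-1$.

Choose $z_0>0$ with $z_0\max|\theta'|\le\frac18$. For $|z|<z_0$, the function $b=\beta_y+z\theta'(y)$ is bounded and at least $\frac18$. Choose $\mu\in(0,\frac12]$ with $\mu\sup b<1$. On $(-1,\infty)^2\times(-z_0,z_0)$, set
$$F(x,y,z)=\big(\alpha(x,y)+z,\ \ \beta(x,y)+z\,\theta(y),\ \ y-x+\mu z\big).$$
Direct substitution gives
$$F(0,0,0)=\big(-\tfrac12,\,-5,\,0\big)=F\big(\tfrac{73}2,\tfrac{73}2,0\big),$$
so $F$ is not univalent. Its Jacobian is
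$$\nabla F=\begin{pmatrix}\alpha_x&\alpha_y&1\\ \beta_x&b&\theta\\ -1&1&\mu\end{pmatrix}.$$
The diagonal entries have the required signs. So do $m_{\{1,3\}}=\mu\alpha_x+1$ and $m_{\{2,3\}}=\mu b-\theta$, since $\theta\ge1$. The two remaining minors are
$$m_{\{1,2\}}=\alpha_xb-\alpha_y\beta_x,\qquad \det\nabla F=D+z\theta'+\mu\,m_{\{1,2\}},$$
where $D=\beta_x+\beta_y-\theta\,(\alpha_x+\alpha_y)$. We consider two cases.

*Case 1: $x+y<1$.* Then $x,y<2$. Hence $\alpha_x=\alpha_y=s(x+y)$, $\beta_x=\frac32$, $b=\beta_y=1$, and $\theta=1$. It follows that
$$m_{\{1,2\}}=-\tfrac12s(x+y)\in[-\tfrac12,0],\qquad D=\tfrac52-2s(x+y)\ge\tfrac12 .$$

*Case 2: $x+y\ge1$.* Then $\alpha_x=0$ and $\alpha_y=-\frac1{64}s(5-y)\le0$. The latter is nonzero only if $y>4$, in which case $\beta_x=-\frac12$. Therefore $m_{\{1,2\}}\in[-\frac1{128},0]$.

If $y\le5$, then $\beta_x+\beta_y\ge\frac12$, and so $D\ge\frac12$. If $y\ge5$, then $\beta_x+\beta_y\ge-\frac14$, $\theta=64$, and $\alpha_y=-\frac1{64}$, and so $D\ge\frac34$.

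In both cases, $-\frac12\le m_{\{1,2\}}\le0$ and
$$\det\nabla F\ge\tfrac12-\tfrac18-\tfrac14>0 .$$
Finally, $m_{\{1\}}$ and $m_{\{1,2\}}$ are the only principal minors that can vanish. This gives the assertion about (2). □

**Remarks.** The rank condition fails where $\alpha_x=\beta_x=0$. This set separates the two points with the same image, and on crossing it the entry $\beta_x$ changes sign.

The planar function $(\alpha,\beta)$ shows that, when singular Jacobians are allowed, Theorem 1 needs more than (1) even for $n=2$. Its diagonal derivatives are nonnegative and its Jacobian determinant is nonpositive. Yet it takes the same value at $(0,0)$ and $(\frac{73}2,\frac{73}2)$, and its Jacobian is nonsingular at both points. By Example 3 and Corollary 1, this cannot happen when the Jacobians are $\mathbf P_0$-matrices.

## Concluding remarks

We have compared nonnegativity of the principal minors with the weaker requirement that they not change sign. For locally Lipschitzian functions on open rectangles whose generalized Jacobians satisfy the rank condition, the weaker requirement suffices for connectedness of any fiber with a compact component. With nonsingular generalized Jacobians, it suffices for univalence. Without the rank condition, the planar theorem of Gale and Nikaido fails in every higher dimension.

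Two questions are left open. Our counterexample uses functions that are constant on intervals, and we do not know whether a real analytic example exists. Also, Example 4 imposes its conditions on all row representatives of an upper semicontinuous $H$-differential. We do not know whether Theorem 1 holds when (1) and (2) are required only of the matrices in an arbitrary $H$-differential.
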